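\documentclass[letterpaper,10pt]{article}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\matnorm}[1]{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\bar{w}}
\newcommand{\bX}{\bar{\mathcal{X}}}
\newcommand{\bY}{\bar{\mathcal{Y}}}
\newcommand{\Loss}{\mathcal{L}}
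\newcommand{\Bhat}{\widehat{B}}
\newcommand{\e}{\mathfrak{e}}

\title{A Short Proof of the Error Bounds for Sparse Transition Matrix
Estimation with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional time series are often recorded with gaps. Jalali and Willett
gave error bounds for a non-convex LASSO that estimates the sparse transition
matrix of a stable vector autoregression when entries of the trajectory are
erased at random. Their argument combines a Hanson--Wright inequality for
dependent vectors, a separate analysis of the bias correction, a covering
argument, a sparse approximation lemma, and a general theorem on non-convex
LASSO. In this work, we prove their theorem without any of these tools. The
proof rests on 1) one scalar tail bound, which comes from applying the convex
concentration hypothesis to a Euclidean norm and McDiarmid's inequality to the
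erasures, and 2) the observation that Maurey's sampling argument needs this
bound only at finitely many integer vectors. The constants are explicit, and
the resulting guarantee is somewhat stronger than the original.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $w_0,\ldots,w_n\in\R^p$ be a trajectory of the vector autoregression
\begin{equation}\label{eq:var}
w_{t+1}=B_0w_t+\epsilon_t,\qquad t=0,\ldots,n-1 .
\end{equation}
The \emph{transition matrix} $B_0$ has $k\ge1$ nonzero entries and spectral
radius $\rho(B_0)<1$. The \emph{innovations} $\epsilon_t$ are centered,
uncorrelated across time, and share a positive definite covariance matrix
$\Sigma_\epsilon$. As in \cite{JW18}, the process starts at $w_0=0$. At no
extra cost, we also allow a centered $w_0$ that has the stationary covariance
and is uncorrelated with the innovations.

Each entry is erased with probability $\delta\in[0,1)$. That is, we observe the
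entrywise products $\bw_t=m_t\odot w_t$, where the entries of the \emph{masks}
$m_0,\ldots,m_n$ are i.i.d.\ Bernoulli variables with mean $q\coloneqq1-\delta$,
independent of the trajectory. With $\bX=[\bw_0\,\cdots\,\bw_{n-1}]$ and
$\bY=[\bw_1\,\cdots\,\bw_n]$, the bias-corrected least squares loss is
\[
\Loss(B)=\frac1n\norm{B\bX-\bY}_F^2
-\frac{\delta}{n}\norm{B\diag(\bX\bX')^{1/2}}_F^2 .
\]
Jalali and Willett \cite{JW18} estimate $B_0$ by one of the possibly non-convex
programs
\begin{gather}
\argmin_{\norm{B}_1\le b_0\sqrt k}\ \Loss(B)+q^2\lambda\norm{B}_1 ,
\label{eq:pen}\\
\argmin_{\norm{B}_1\le\norm{B_0}_1}\ \Loss(B),
\label{eq:con}
\end{gather}
where $b_0\ge\norm{B_0}_F$ and $\lambda>0$. Their main theorem bounds the
Frobenius error, the $\ell_1$ error, and the number of false positives after
thresholding.

Our aim is a short and complete proof of that theorem. We state it in
Section~\ref{sec:main} and reduce it to a version with fewer parameters.
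Section~\ref{sec:remarks} comments on the statement and is not needed for the
proof. Section~\ref{sec:lasso} derives the error bounds from finitely many
scalar inequalities, and Section~\ref{sec:conc} bounds the probability that any
of them fails. Apart from Parseval's identity, the only result we use without
proof is McDiarmid's inequality.

\subsection{Prior Art and New Simplifications}

Programs \eqref{eq:pen} and \eqref{eq:con} adapt the corrected LASSO of Loh and
Wainwright \cite{LW12}. Such estimators are usually analyzed through a
restricted eigenvalue condition and a deviation bound \cite{BRT09,LW12}, which
Basu and Michailidis \cite{BM15} verified for fully observed Gaussian
autoregressions. We use these two conditions as well, together with the usual
basic inequality and polarization.

The argument in \cite{JW18} applies Adamczak's Hanson--Wright inequality
\cite{Ada15} twice, once to the Gram matrix and once to its diagonal, each time
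with its own block-Toeplitz estimates. It passes from fixed vectors to all
sparse vectors by a net \cite[Lemma~F.2]{BM15}, and from sparse vectors to all
vectors by \cite[Lemma~12]{LW12}. It ends with a general theorem on non-convex
LASSO whose proof is omitted there.

We know of no other proof of the theorem. Rao et al.\ \cite{RJEG17} and Dalle
and De Castro \cite{DD21} study different, covariance-based estimators; the
latter assume Gaussian noise and $\matnorm{B_0}_2<1$, and use a conditional
Hanson--Wright inequality. Ruwanpathirana, Tyagi, and Wang \cite{RTW26}
minimize $\Loss$ over general convex sets, for noise with i.i.d.\ entries, using
chaining bounds for suprema of quadratic forms. They note that their bounds can
be suboptimal for the $\ell_1$ ball.

Three changes shorten the proof.
\begin{itemize}
\item \emph{No nets.} Oliveira \cite[Lemma~5.1]{Oli13} and Lecu\'e and
Mendelson \cite[Lemma~2.7]{LM17} use Maurey's empirical method to extend a lower
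bound on a quadratic form from all $s$-sparse vectors to $\R^p$.
Lemma~\ref{lem:maurey} is their computation. Our point is that it evaluates the
form at no more than $(2p)^s$ fixed vectors, so a plain union bound replaces
both the net and the approximation lemma.
\item \emph{No Hanson--Wright inequality.} Every form we need is the square of
a convex Lipschitz function of the noise, to which the hypothesis applies
directly. Concentrating a norm and then squaring is a familiar device; see,
e.g., \cite{LC18}. We condition on the masks first and treat their randomness
afterwards, as in \cite{DD21,RTW26}.
\item \emph{No separate bound for the correction.} In the deviation bound, the
correction only shrinks one coordinate of a test vector. In the restricted
eigenvalue condition, it is controlled by vectors already on Maurey's list.
\end{itemize}

\subsection{Matrix Notation}

We write $A'$ for the transpose, $\diag(A)$ for $A$ with its off-diagonal
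entries set to zero, and $e_1,\ldots,e_p$ for the standard basis. The norms
$\norm{A}_1$, $\norm{A}_F$, and $\norm{A}_\infty$ are entrywise, $\matnorm{A}_2$
is the spectral norm, and $\matnorm{A}_{1\to2}$ and $\matnorm{A}_{2\to\infty}$
are the largest Euclidean norms of a column and of a row, respectively. We
abbreviate
\[
\sigma^2\coloneqq\matnorm{\Sigma_\epsilon}_2,\qquad
\mu\coloneqq\matnorm{\Sigma_\epsilon^{-1}}_2^{-1}\le\sigma^2,\qquad
r\coloneqq\matnorm{B_0}_{2\to\infty}.
\]
The theorems below are vacuous for $p=1$, so we assume $p\ge2$.

\subsection{Characteristics of the Dynamics and the Noise}

The dynamics enter the statement in \cite{JW18} through
\begin{gather*}
\vartheta_0\coloneqq\max_{\abs z=1}\matnorm{I-B_0z}_2,\qquad
\vartheta_1\coloneqq\max_{\abs z=1}\matnorm{(I-B_0z)^{-1}}_2,\\
\vartheta_2\coloneqq\max_{\abs z=1}\matnorm{(I-B_0z)^{-1}}_{1\to2},
\end{gather*}
where $z$ is complex. The trajectory $W=[w_0\,\cdots\,w_n]$ is a linear function
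of the \emph{noise vector}
$\e\coloneqq(w_0,\epsilon_0,\ldots,\epsilon_{n-1})\in\R^{p(n+1)}$. The following
standard facts are proved in the Appendix.

\begin{lemma}\label{lem:gain}
We have $\vartheta_0,\vartheta_1\ge1$, and $\norm{W}_F\le\vartheta_1\norm{\e}_2$
for every $\e\in\R^{p(n+1)}$. Moreover,
$\E w_tw_t'\preceq\sigma^2\vartheta_1^2I$ for $t\ge0$, and
$\E w_tw_t'\succeq\mu I$ for $t\ge1$.
\end{lemma}

\begin{definition}[\cite{Ada15}]\label{def:ccp}
A random vector $X$ has the convex concentration property with constant $K$ if,
whenever $g$ is convex and $1$-Lipschitz, $g(X)$ is integrable and
$\Prob[\,\abs{g(X)-\E g(X)}\ge y\,]\le2\exp(-y^2/K^2)$ for all $y>0$.
\end{definition}

As in \cite[Section~5]{JW18}, we assume throughout that the noise vector $\e$
has this property with constant $c_\epsilon$; see also
Section~\ref{sec:joint}. It then has the property with any constant
$K\ge c_\epsilon$. Integrating the tail bound, and then specializing to linear
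functions of $\epsilon_0$, gives
\begin{equation}\label{eq:variance}
\var g(\e)\le2K^2\quad\text{for convex $1$-Lipschitz $g$},
\qquad\text{and}\qquad\sigma^2\le2K^2 .
\end{equation}

\section{Main Results}\label{sec:main}

The theorem of \cite{JW18} involves two unspecified universal constants $c_a$
and $c_0$, and the quantities
\begin{gather*}
\theta_0\coloneqq\frac{\vartheta_2^2}{\vartheta_1^2},\qquad
\kappa_0\coloneqq\vartheta_0^2\vartheta_1^2,\qquad
\kappa_\epsilon\coloneqq\frac{36\sqrt{c_a}\,c_\epsilon\sigma}{\mu},\qquad
\varphi_0\coloneqq\frac{c_0\vartheta_0^2}{\mu},\\
h\coloneqq\frac{b_0}{7(1+r^2)\sqrt k},\qquad
\zeta\coloneqq\frac{1+\delta\theta_0k}{hk},\qquad
\Phi\coloneqq\frac{c_0b_0\sqrt k}{7}\,
\frac{\kappa_\epsilon\kappa_0\zeta}{q^2}\sqrt{\frac{\log p}{n}} .
\end{gather*}
We prove it for every $c_a\ge1$ and $c_0\ge2$.

\begin{theorem}[{\cite[Theorem~1]{JW18}}]\label{thm:jw}
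In the model of Section~\ref{sec:intro}, let $b_0\ge\norm{B_0}_F$ and suppose
that
\begin{equation}\label{eq:hyp}
\zeta>27\delta\theta_0,\qquad
\sqrt{\frac{n}{\log p}}\ge
\frac{\kappa_\epsilon\kappa_0\zeta}{q^2(\zeta/27-\delta\theta_0)^2},\qquad
\lambda\ge\frac{2\Phi}{\varphi_0}.
\end{equation}
With probability at least $1-10/p$, every minimizer $\Bhat$ of \eqref{eq:pen}
satisfies
\[
\norm{\Bhat-B_0}_F\le2\sqrt k\,\varphi_0\lambda,\qquad
\norm{\Bhat-B_0}_1\le16k\varphi_0\lambda,
\]
and the thresholded matrix
$\tilde B=[\Bhat_{ij}\mathbf 1_{\abs{\Bhat_{ij}}>\lambda}]$ satisfies
$\abs{\supp(\tilde B)\setminus\supp(B_0)}\le112k\varphi_0$. These conclusions
also hold for \eqref{eq:con}, with $\lambda=2\Phi/\varphi_0$.
\end{theorem}

Most of these quantities can be traded for a single \emph{noise level}. Fix
$K\ge c_\epsilon$ and put
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\frac{36K\sigma\vartheta_1^2}{q^2}\sqrt{\frac{\log p}{n}} .
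\end{equation}

\begin{theorem}\label{thm:clean}
In the model of Section~\ref{sec:intro}, let $R\ge\norm{B_0}_1$ and
\begin{equation}\label{eq:lambda}
\lambda\ge\max\big\{2\gamma\sqrt{1+r^2},\ 64\gamma^2R/\mu\big\}.
\end{equation}
With probability at least $1-9/p$, every matrix $\Bhat$ such that
\begin{equation}\label{eq:better}
\norm{\Bhat}_1\le R\quad\text{and}\quad
\Loss(\Bhat)+q^2\lambda\norm{\Bhat}_1\le\Loss(B_0)+q^2\lambda\norm{B_0}_1
\end{equation}
satisfies $\norm{\Bhat-B_0}_F\le4\sqrt k\,\lambda/\mu$ and
$\norm{\Bhat-B_0}_1\le8k\lambda/\mu$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:jw} from Theorem~\ref{thm:clean}]
Take $K=\sqrt{c_a}\,c_\epsilon$ and $R=b_0\sqrt k\ge\norm{B_0}_1$, and write
$A=(1+r^2)(1+\delta\theta_0k)\ge\sqrt{1+r^2}$. By definition,
\[
\zeta=\frac{7A}{R},\qquad
\frac{\kappa_\epsilon\kappa_0}{q^2}\sqrt{\frac{\log p}{n}}
=\frac{\vartheta_0^2\gamma}{\mu},\qquad
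\frac{2\Phi}{\varphi_0}=2A\gamma .
\]
The first two conditions in \eqref{eq:hyp} give
$\vartheta_0^2\gamma/\mu\le\zeta/729$, so
$64\gamma^2R/\mu\le\frac{448}{729}A\gamma$. The third condition,
$\lambda\ge2A\gamma$, therefore implies \eqref{eq:lambda}.

The matrix $B_0$ is feasible for both programs. Hence a minimizer of
\eqref{eq:pen} satisfies \eqref{eq:better}. So does a minimizer of
\eqref{eq:con}, since neither its loss nor its $\ell_1$ norm exceeds that of
$B_0$. As $\varphi_0\ge2/\mu$, Theorem~\ref{thm:clean} bounds the two errors by
$2\sqrt k\,\varphi_0\lambda$ and $4k\varphi_0\lambda$. Each element of
$\supp(\tilde B)\setminus\supp(B_0)$ contributes more than $\lambda$ to the
$\ell_1$ error, so there are at most $4k\varphi_0$ of them.
\end{proof}

\section{Remarks on the Statement}\label{sec:remarks}

\subsection{Quantities That Drop Out}

Neither $\vartheta_0$ nor $\vartheta_2$ appears in Theorem~\ref{thm:clean}. Once
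$n$ is large enough that $32\gamma R\le\mu\sqrt{1+r^2}$, we may take
$\lambda=2\gamma\sqrt{1+r^2}$. The Frobenius bound is then smaller than the best
one in Theorem~\ref{thm:jw} by a factor of at least
$\vartheta_0^2\sqrt{1+r^2}\,(1+\delta\theta_0k)$.

\subsection{The Concentration Hypothesis}\label{sec:joint}

Section~5 of \cite{JW18} describes convex concentration of the innovations and
of the stacked noise vector as equivalent, and its proof uses the latter. The
hypothesis has to be read in this joint sense: if it is imposed only on each
$\epsilon_t$ separately, the theorem is false.

To see this, take $p=21$, $\delta=0$, $w_0=0$, and $\epsilon_t=\chi g_t$, where
the $g_t$ are i.i.d.\ standard Gaussian vectors and $\chi$ is independent of
them and uniform on $\{0,\sqrt2\}$. The innovations are uncorrelated with
covariance $I$. Each satisfies Definition~\ref{def:ccp} with a constant
independent of $n$, because
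$\abs{g(\epsilon_t)-\E g(\epsilon_t)}\le\norm{\epsilon_t}_2+\E\norm{\epsilon_t}_2$.
With probability $1/2>10/p$, all observations vanish and \eqref{eq:pen} returns
$0\ne B_0$. Yet for $\lambda=2\Phi/\varphi_0$ the claimed error bounds tend to
zero as $n\to\infty$.

\section{Estimation Error from Finitely Many Test Vectors}\label{sec:lasso}

We begin the proof of Theorem~\ref{thm:clean}. Let $\Bhat$ satisfy
\eqref{eq:better} and put $\Delta=\Bhat-B_0$, so that $\norm{\Delta}_1\le2R$. If
$\gamma>\mu/8$, then \eqref{eq:lambda} gives $R\le\lambda/\mu$, and the theorem
follows from $\norm{\Delta}_F\le\norm{\Delta}_1\le2\lambda/\mu$. \emph{From now
on, we assume $\gamma\le\mu/8$.} This forces $n\ge64$, since \eqref{eq:variance}
and \eqref{eq:gamma} give $\gamma\ge\sigma^2/\sqrt n\ge\mu/\sqrt n$.

The data enter through one $2p\times2p$ Gram matrix,
\[
G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}
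\coloneqq\frac{1}{q^2n}\sum_{t=0}^{n-1}
\begin{bmatrix}\bw_t\\\bw_{t+1}\end{bmatrix}
\begin{bmatrix}\bw_t\\\bw_{t+1}\end{bmatrix}' .
\]
Indeed, up to an additive constant,
$q^{-2}\Loss(B)=\tr(BQB')-2\langle B,L\rangle$, where
$Q\coloneqq G_{11}-\delta\diag(G_{11})$ and $L\coloneqq G_{21}$. The product of
two distinct mask entries has mean $q^2$, the square of one has mean $q$, and
$\E\epsilon_tw_t'=0$. Together with Lemma~\ref{lem:gain} and $n\ge4$, this gives
\begin{equation}\label{eq:means}
\E Q=\frac1n\sum_{t=0}^{n-1}\E w_tw_t'\succeq\frac{3\mu}{4}I,\qquad
\E L=B_0\,\E Q .
\end{equation}

It suffices to establish a restricted eigenvalue condition and a deviation
bound:
\begin{gather}
v'Qv\ge\frac\mu2\norm{v}_2^2-\frac{8\gamma^2}{\mu}\norm{v}_1^2
\quad\text{for all }v\in\R^p,\tag{C1}\label{C1}\\
\norm{B_0Q-L}_\infty\le\lambda/4 .\tag{C2}\label{C2}
\end{gather}
To see this, sum \eqref{C1} over the rows of $\Delta$. Their squared $\ell_1$
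norms add up to at most $\norm{\Delta}_1^2\le2R\norm{\Delta}_1$, and
$16\gamma^2R/\mu\le\lambda/4$. With \eqref{C2}, we obtain
\[
\frac{\Loss(\Bhat)-\Loss(B_0)}{q^2}
=\tr(\Delta Q\Delta')+2\langle\Delta,B_0Q-L\rangle
\ge\frac\mu2\norm{\Delta}_F^2-\frac{3\lambda}{4}\norm{\Delta}_1 .
\]
Let $\Delta_S$ be the restriction of $\Delta$ to $S=\supp(B_0)$. By
\eqref{eq:better}, the left side is at most
\[
\lambda(\norm{B_0}_1-\norm{\Bhat}_1)
\le\lambda(2\norm{\Delta_S}_1-\norm{\Delta}_1)
\le\lambda(2\sqrt k\norm{\Delta}_F-\norm{\Delta}_1).
\]
Therefore
\[
\frac\lambda4\norm{\Delta}_1
\le2\lambda\sqrt k\,\norm{\Delta}_F-\frac\mu2\norm{\Delta}_F^2 .
\]
The right side must be nonnegative, so
$\norm{\Delta}_F\le4\sqrt k\,\lambda/\mu$. Its maximum as a function of
$\norm{\Delta}_F$ is $2k\lambda^2/\mu$, so $\norm{\Delta}_1\le8k\lambda/\mu$.
These are the bounds in Theorem~\ref{thm:clean}.

Next, we reduce \eqref{C1} and \eqref{C2} to scalar inequalities of a single
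kind. Put $D\coloneqq G-\E G$, and call a vector $a\in\R^{2p}$ \emph{$s$-good}
if
\[
\abs{a'Da}\le\tfrac12\gamma\sqrt s\,\norm{a}_2^2 .
\]

\subsection{Restricted Eigenvalue Condition}\label{sec:re}

Let $\mathcal Z_s$ be the set of sums of $s$ vectors from
$\{\pm e_1,\ldots,\pm e_p\}$, with repetitions allowed. It has at most $(2p)^s$
elements.

\begin{lemma}[Maurey's method; cf.\ \cite{Oli13,LM17}]\label{lem:maurey}
Let $s\ge2$ be an integer, and let $M$ be a symmetric matrix with
$\abs{Z'MZ}\le\eta\norm{Z}_2^2$ for all $Z\in\mathcal Z_s$. Then
$\abs{M_{jj}}\le\eta$ for all $j$, and
\[
v'Mv\ge-\eta\norm{v}_2^2-\frac{2\eta}{s-1}\norm{v}_1^2
\quad\text{for all }v\in\R^p .
\]
\end{lemma}

\begin{proof}
For the first claim, take $Z=se_j$. For the second, assume $\norm{v}_1=1$. Let
$Z$ be the sum of $s$ independent random vectors, each equal to
$\sign(v_j)e_j$ with probability $\abs{v_j}$, and hence of mean $v$. Since
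$Z\in\mathcal Z_s$, the matrix $N=M+\eta I$ satisfies
\[
0\le\E\,Z'NZ=s(s-1)\,v'Nv+s\sum_j\abs{v_j}N_{jj}
\le s(s-1)\,v'Nv+2s\eta .\qedhere
\]
\end{proof}

Set $s_0\coloneqq\lfloor\mu^2/(16\gamma^2)\rfloor$. Since
$\mu^2/(16\gamma^2)\ge4$, we have $s_0\ge4$ and $s_0-1\ge\mu^2/(32\gamma^2)$.
Suppose that \emph{$(Z,0)$ is $s_0$-good for every $Z\in\mathcal Z_{s_0}$.} Then
Lemma~\ref{lem:maurey} applies to $M=G_{11}-\E G_{11}$ with $\eta=\mu/8$. As
$Q=\E Q+M-\delta\diag(M)$, it combines with \eqref{eq:means} to give
\[
v'Qv\ge\Big(\frac{3\mu}{4}-\frac\mu8-\frac{\delta\mu}{8}\Big)\norm{v}_2^2
-\frac{\mu}{4(s_0-1)}\norm{v}_1^2 ,
\]
which implies \eqref{C1}.

\subsection{Deviation Bound}\label{sec:db}

Fix $i$ and $j$. By the definitions of $Q$ and $L$,
\[
(B_0Q-L)_{ij}=a'Gb,\qquad\text{where}\quad
a=\begin{bmatrix}B_0'e_i-\delta(B_0)_{ij}e_j\\-e_i\end{bmatrix},\quad
b=\begin{bmatrix}e_j\\0\end{bmatrix}.
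\]
This entry has mean zero by \eqref{eq:means}, so it equals $a'Db$. The upper
block of $a$ is the $i$-th row of $B_0$ with one entry multiplied by $q$, so
$1\le\norm{a}_2^2\le1+r^2$. Put $a_\pm=a/\norm{a}_2\pm b$, and note that
$\norm{a_+}_2^2+\norm{a_-}_2^2=4$. If both vectors are $1$-good, then
\[
\abs{a'Db}=\frac{\norm{a}_2}{4}\,\abs{a_+'Da_+-a_-'Da_-}
\le\frac\gamma2\sqrt{1+r^2}\le\frac\lambda4 .
\]
Thus \eqref{C2} holds when \emph{the $2p^2$ deterministic vectors $a_\pm$, two
for each pair $(i,j)$, are $1$-good.}

\section{Concentration at a Single Test Vector}\label{sec:conc}

We use McDiarmid's inequality \cite{McD89} in the following form. If $H$ is a
function of independent variables $m_0,\ldots,m_n$, and changing $m_t$ alone
changes $H$ by at most $d_t$, then
$\Prob[\,\abs{H-\E H}\ge y\,]\le2\exp(-2y^2/\sum_td_t^2)$ for all $y>0$.

\begin{proposition}\label{prop:conc}
If $1\le s\le\mu^2/\gamma^2$, then any fixed $a\in\R^{2p}$ is $s$-good with
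probability at least $1-4p^{-3s}$.
\end{proposition}

\begin{proof}
Write $a=(u,v)$ with $u,v\in\R^p$. By homogeneity, we may assume
$\norm{a}_2^2=1/2$, so that $\norm{u}_2+\norm{v}_2\le1$. Put $x=3s\log p\ge2$
and $\tau=K\sqrt{x/n}$. By \eqref{eq:gamma},
\begin{equation}\label{eq:tau}
5\sigma\vartheta_1^2\tau=\frac{5\sqrt3}{36}\,q^2\gamma\sqrt s
\le\frac14\,q^2\gamma\sqrt s .
\end{equation}
In particular $\tau\le\sigma$, because $\gamma\sqrt s\le\mu\le\sigma^2$. We have
$q^2a'Ga=f^2$, where
\[
f\coloneqq\Big(\frac1n\sum_{t=0}^{n-1}y_t^2\Big)^{1/2},\qquad
y_t\coloneqq(u\odot m_t)'w_t+(v\odot m_{t+1})'w_{t+1}.
\]
Let $\E_\e$ denote expectation over the noise with the masks held fixed, and put
$H=\E_\e f^2$. By Lemma~\ref{lem:gain} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:yt}
0\le\E_\e y_t^2\le\sigma^2\vartheta_1^2,\qquad\text{and so}\qquad
\E_\e f\le\sqrt H\le\sigma\vartheta_1 .
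\end{equation}

\emph{The noise.} Fix the masks. Then $f$ is the Euclidean norm of a linear
function of $\e$, and
$f\le\norm{W}_F/\sqrt n\le\vartheta_1\norm{\e}_2/\sqrt n$. Thus $f$ is convex and
$(\vartheta_1/\sqrt n)$-Lipschitz in $\e$. Put $\xi=f-\E_\e f$. By
Definition~\ref{def:ccp}, $\abs{\xi}\le\vartheta_1\tau$ with probability at
least $1-2\exp(-x)$. By \eqref{eq:variance},
$\E_\e\xi^2\le2K^2\vartheta_1^2/n\le\vartheta_1^2\tau^2$. On the event
$\abs{\xi}\le\vartheta_1\tau$, therefore,
\[
\abs{f^2-H}=\abs{2\xi\,\E_\e f+(\xi^2-\E_\e\xi^2)}
\le2\sigma\vartheta_1^2\tau+\vartheta_1^2\tau^2
\le3\sigma\vartheta_1^2\tau .
\]

\emph{The masks.} In $H=\frac1n\sum_t\E_\e y_t^2$, the masks $m_0$ and $m_n$
affect one term each, and every other mask affects two. By \eqref{eq:yt},
McDiarmid's inequality applies with $\sum_td_t^2\le4\sigma^4\vartheta_1^4/n$.
Since $\sigma^2\le2K^2$, it gives
\[
\Prob\big[\,\abs{H-\E f^2}\ge2\sigma\vartheta_1^2\tau\,\big]
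\le2\exp(-2K^2x/\sigma^2)\le2\exp(-x).
\]

Hence $q^2\abs{a'Da}=\abs{f^2-\E f^2}\le5\sigma\vartheta_1^2\tau$ with
probability at least $1-4\exp(-x)=1-4p^{-3s}$. By \eqref{eq:tau}, $a$ is then
$s$-good.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:clean}]
Apply Proposition~\ref{prop:conc} with $s=s_0$ to the vectors of
Section~\ref{sec:re}, and with $s=1$ to those of Section~\ref{sec:db}. Since
$p\ge2$ and $s_0\ge4$, conditions \eqref{C1} and \eqref{C2} both hold outside an
event of probability at most
\[
(2p)^{s_0}\cdot4p^{-3s_0}+2p^2\cdot4p^{-3}\le4p^{-s_0}+8/p\le9/p .
\]
This event does not depend on $\Bhat$, and Section~\ref{sec:lasso} showed that
the two conditions imply the error bounds.
\end{proof}

\section{Conclusions}

The guarantees of \cite{JW18} for both \eqref{eq:pen} and \eqref{eq:con} follow
from one scalar tail bound and a union bound over an explicit list of vectors.
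The argument assumes only stability of $B_0$, and the gain $\vartheta_1$ is the
only one of the three transfer function quantities that it needs. It also does
not require global optimality: Theorem~\ref{thm:clean} covers every feasible
point whose objective value is no larger than that of $B_0$. We have not tried
to optimize the constants or the dependence on $1-\delta$.

\appendix

\section{Proof of Lemma~\ref{lem:gain}}

Continue the recursion \eqref{eq:var} with $\epsilon_t=0$ for $t\ge n$. Since
$\rho(B_0)<1$, the following series converge absolutely for $\abs z=1$ and any
$v\in\R^p$:
\[
\sum_{t\ge0}w_tz^t
=(I-B_0z)^{-1}\Big(w_0+\sum_{t=0}^{n-1}\epsilon_tz^{t+1}\Big),\qquad
\sum_{j\ge0}(B_0')^jv\,z^j=(I-B_0'z)^{-1}v .
\]
Transposition preserves the spectral norm, so Parseval's identity gives
\[
\norm{W}_F^2\le\vartheta_1^2\norm{\e}_2^2,\qquad
\sum_{j\ge0}\norm{(B_0')^jv}_2^2\le\vartheta_1^2\norm{v}_2^2 .
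\]
The term $j=0$ shows that $\vartheta_1\ge1$, and $2I=(I-B_0)+(I+B_0)$ shows that
$\vartheta_0\ge1$.

Now let $0\le t\le n$. As the innovations are uncorrelated,
$\E w_tw_t'=\sum_jB_0^j\Sigma_\epsilon(B_0')^j$. The sum runs over $0\le j<t$ if
$w_0=0$, and over all $j\ge0$ for the stationary start. In both cases
$\E(v'w_t)^2\le\sigma^2\sum_{j\ge0}\norm{(B_0')^jv}_2^2
\le\sigma^2\vartheta_1^2\norm{v}_2^2$. For $t\ge1$, the sum contains the term
$\Sigma_\epsilon\succeq\mu I$, and its other terms are positive semidefinite.
\qed

\end{document}
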